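# Finite-State Predictability of Ergodic Sequences With a Growing Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feder, Merhav, and Gutman defined the predictability of a sequence by letting its length $n$ grow first and the number of predictor states $S$ afterwards. We let the two grow together. For every stationary ergodic binary source, if $S\to\infty$ and $(S\log S)/n\to R$, the error frequency of the best $S$-state predictor for the sample converges almost surely to the feedforward distortion-rate function $D(R)$. This function equals the predictability at $R=0$ and reaches zero when $R$ equals the compressibility. For such sources with positive entropy, this gives the exact excess error that sequential predictors must incur against $S$-state machines. It also shows that nearly perfect prediction requires asymptotically as many states as there are Lempel–Ziv phrases. For larger alphabets we prove bounds $D(\bar\kappa R)$ and $D(\kappa R)$, with integers $\kappa,\bar\kappa$ that depend on the source. They coincide for all ergodic first-order Markov chains, where $\kappa$ can be smaller than the alphabet size minus one.

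**Index Terms**—Predictability, compressibility, finite-state machines, ergodic sources, rate-distortion with feedforward.

## I. INTRODUCTION

Suppose that a designer is handed a binary sequence $x_1,\dots,x_n$ and must build an $S$-state machine that reads it and guesses each bit in advance. A small machine can exploit only the statistics of the sequence, while a machine with $n$ states can memorize it. Between these extremes the machine must combine statistics with partial memorization, and we ask how well this can be done.

Feder, Merhav, and Gutman [1] studied the first extreme. They showed that a sequential predictor based on incremental parsing [2] does asymptotically as well as every machine of fixed size. They also showed that the resulting predictability is constrained, but not determined, by the compressibility. Ziv and Merhav [3] allowed the size to grow with $n$ for context-tree predictors, and found the critical growth to be linear.

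General machines of growing size have been studied in repeated games, where an automaton plays against a periodically repeated random word. Neyman [4] showed that it cannot do appreciably better than chance if $(S\log S)/n$ is small. Gossner and Hernández [5] showed that it can match almost all letters if this ratio is large. They later improved the constant and allowed nonuniform independent letters [6]; see also [7]. The scale $n/\log n$, and the idea of storing information in the choice of transitions, are due to these works, whose random words are memoryless.

A second line of work concerns arbitrary sets of $2^{nR}$ predictors. Weissman and Merhav [8] related the best such set to a rate-distortion problem, which Venkataramanan and Pradhan [9] treated for general sources as source coding with feedforward. There the predictors may be tailored to the source and have unlimited memory.

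We prove that for every stationary ergodic binary source, the machines with $S\log S\approx nR$ are asymptotically as good as the best set of $2^{nR}$ predictors. No mixing or positivity condition is needed. This determines, on almost every sample of such a source, how far the universality result of [1] extends and by how much it fails beyond that point.

The difficulty is to make each state store a full $\log S$ bits. A lookup tree does so when the input branches at almost every node. A source with memory may branch very rarely, and then most nodes of a tree are wasted. We replace the tree by layers of permutations, shared by many input words that branch at different times.

Section II states the result, and Section III proves the lower bound. Sections IV and V construct the machine. Section VI returns to predictability and compressibility.

## II. PREDICTABILITY WITH A GROWING NUMBER OF STATES

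Let $\mathcal A$ be an alphabet of $\alpha$ letters, $\mathcal B$ a finite set of decisions, and $d:\mathcal A\times\mathcal B\to[0,1]$ a loss function. A machine starts in a state $s_1$ and operates by

$$\hat x_t=f(s_t),\qquad s_{t+1}=g(x_t,s_t).$$

The *$S$-state predictability* $\pi_S(x_1^n)$ is the minimum of $n^{-1}\sum_t d(x_t,\hat x_t)$ over machines with at most $S$ states. The setting of [1] is the binary alphabet with Hamming loss. Logarithms are to base 2.

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary ergodic source in which every letter has positive probability. Write $P_k(\cdot|c)$ for the law of $X_0$ given the context $X_{-k}^{-1}=c$, and $Q$ for its law given the entire past. By martingale convergence, $P_k(\cdot|X_{-k}^{-1})\to Q$ almost surely. The entropies $H_k=H(X_0|X_{-k}^{-1})$ decrease to the entropy rate $\rho$. Define

$$D_k(R)=\min\{E\,d(X_0,\hat X):\ I(X_0;\hat X\mid X_{-k}^{-1})\le R\},\tag{1}$$

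where the minimum is over channels from $X_{-k}^0$ to $\hat X\in\mathcal B$.

**Lemma 1:** The functions $D_k$ decrease uniformly to a continuous, convex, nonincreasing function $D$ on $[0,\infty)$, which is constant on $[\rho,\infty)$.

*Proof:* If a channel of order $k$ is used at order $k+1$, the entropy of $\hat X$ given the context cannot increase. Its entropy given the context and $X_0$ is unchanged. Hence $D_{k+1}\le D_k$.

Each $D_k$ is convex and nonincreasing, and so is the limit. This gives continuity for $R>0$. Pinsker's inequality gives $D_k(R)\ge D_k(0)-\sqrt{R\ln 2/2}$, and hence continuity at zero. For $R\ge H_k$ the constraint in (1) is vacuous, so $D$ is constant beyond $\rho$. Uniformity follows from Dini's theorem. $\square$

We next define two integers. Call distinct letters $a,a'$ *siblings* if $\Pr\{Q(a)Q(a')>0\}>0$. Let $\mathcal E$ be the edge set of a spanning forest of the sibling graph, and put

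$$\kappa=|\mathcal E|=\alpha-(\text{number of components of the sibling graph}).$$

Note that $\kappa\ge1$ if and only if $\rho>0$.

A finite directed graph with letter-labeled edges *carries* the source if every vertex has an outgoing edge and every word of positive probability labels a path. Let $\bar\kappa$ be the minimum, over such graphs, of the number of edges minus the number of vertices. The graph with one vertex shows that $\bar\kappa\le\alpha-1$.

**Theorem 1:** Let $X$ be stationary and ergodic. If $S_n\to\infty$ and $(S_n\log S_n)/n\to R\in[0,\infty)$, then almost surely

$$D(\bar\kappa R)\le\liminf_{n\to\infty}\pi_{S_n}(X_1^n)\le\limsup_{n\to\infty}\pi_{S_n}(X_1^n)\le D(\kappa R).\tag{2}$$

**Corollary 1:** Under these assumptions, $\pi_{S_n}(X_1^n)$ converges almost surely to

- $D(R)$, if the source is binary;
- $D((\alpha-1)R)$, if the sibling graph is connected;
- $D(\kappa R)$, if the source is a first-order Markov chain.

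*Proof:* The bounds in (2) meet whenever $\bar\kappa\le\kappa$. A connected sibling graph has $\kappa=\alpha-1$. This covers binary sources with $\rho>0$, and $D$ is constant if $\rho=0$.

For a Markov chain, all possible successors of a letter lie in one component of the sibling graph. Take the components as vertices, and let each letter be an edge from its own component to that of its successors. This graph carries the source, so $\bar\kappa\le\kappa$. $\square$

Two examples with Hamming loss illustrate the result. Let $h$ be the binary entropy function, with inverse taking values in $[0,1/2]$.

1) Repeat each of a sequence of fair bits $j$ times, with a uniformly random phase. The limit is $j^{-1}h^{-1}(1-jR)$ for $R\le1/j$. Thus repetition asymptotically costs no additional states, although slowing a machine down by a counter would multiply its size by $j$.

2) Let $X_t$ consist of the last $j$ terms of a sequence of fair bits. Then $\alpha=2^j$ and $\kappa=2^{j-1}$, and the limit is $h^{-1}(1-2^{j-1}R)$ until it reaches zero. For $j\ge2$, the coefficient $\alpha-1$ suggested by counting all machines is wrong, even though every letter occurs.

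## III. THE LOWER BOUND

We adapt the usual breadth-first count of automata.

**Lemma 2:** There is a set $\mathcal C_S$ of machines with

$$\log|\mathcal C_S|\le\bar\kappa S\log S+O(S)$$

such that, for every $S$-state machine and every word of positive probability, some member of $\mathcal C_S$ makes the same decisions on that word.

*Proof:* Fix a graph $(V,E)$ attaining $\bar\kappa$, a vertex $v_0$, and a machine. An edge from $v$ to $v'$ with label $a$ takes the pair $(v,s)$ to $(v',g(a,s))$. Explore the pairs reachable from $(v_0,s_1)$ breadth first, scanning edges in a fixed order and numbering pairs as they are found. Record the decision at each pair. For each transition, record whether its target is new and, if it is not, the number of the target.

Suppose that $n_v\le S$ pairs are found over $v$. The number of transitions with an old target is

$$1+\sum_v n_v(\operatorname{outdeg}v-1)\le1+\bar\kappa S.$$

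There are therefore at most $2^{O(S)}(|V|S)^{1+\bar\kappa S}$ records. A record determines the decisions on all words that label paths from $v_0$. Choose one machine for each $v_0$ and each record that occurs. $\square$

*Proof of the left inequality in (2):* Fix $k$. Take $F\in\mathcal C_{S_n}$ and an empirical distribution $U$ of $n-k$ triples (context, letter, decision). They define a probability distribution

$$\Theta_{F,U}(x_1^n)=\alpha^{-k}\prod_{t>k}U(x_t\mid x_{t-k}^{t-1},\hat x_t),$$

where $\hat x_t$ is the decision of $F$ and undefined conditional laws are uniform. Let $\Theta$ be the uniform mixture over $F$ and $U$.

By Markov's inequality, $\Theta(X_1^n)$ exceeds $n^2$ times the source probability of $X_1^n$ with probability at most $n^{-2}$. The Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem then give, as in Barron's argument [10],

$$-\log\Theta(X_1^n)\ge n(\rho-o(1))\qquad\text{almost surely}.$$

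Now take an $F$ that reproduces an optimal machine on $X_1^n$, and let $U_n$ be the resulting empirical distribution. There are only polynomially many empirical distributions, so

$$-\log\Theta(X_1^n)\le\log|\mathcal C_{S_n}|+nH_{U_n}(X_0\mid X_{-k}^{-1},\hat X)+O(\log n).$$

The conditional entropy is therefore at least $\rho-\bar\kappa R-o(1)$.

By the ergodic theorem, every limit point of $U_n$ gives $X_{-k}^0$ its true law. Its conditional mutual information is thus at most $\bar\kappa R+H_k-\rho$. Hence

$$\liminf_n\pi_{S_n}(X_1^n)\ge D_k(\bar\kappa R+H_k-\rho)\ge D(\bar\kappa R+H_k-\rho).$$

Let $k\to\infty$ and apply Lemma 1. $\square$

## IV. PERMUTATION STRIPS

Most states of our machine are pairs consisting of a *node* and the value of a *register*, which ranges over a set of size $M$.

A *strip* is a row of $L$ nodes, called layers, and so has $LM$ states. On reading $a$ in layer $t$, the machine applies a permutation $\sigma_{t,a}$ to the register and advances to layer $t+1$. After layer $L$ it leaves the strip.

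A strip is entered through *ports*. Each port has an offset $o$, a reference word $z_{o+1},\dots,z_L$ called its *spine*, and an entrance permutation. Entering through the port applies this permutation and places the machine in layer $o+1$.

A *route* consists of a port and an input word $y_{o+1},\dots,y_L$. It *occupies the slot* $(t,e)$, where $e\in\mathcal E$, if it first differs from the spine in layer $t$ and $\{y_t,z_t\}=e$. A strip has $\kappa L$ slots.

**Lemma 3:** Suppose that given routes occupy distinct slots, and prescribe a permutation of the register for each route. The layer and entrance permutations can be chosen so that every route induces its prescribed permutation.

*Proof:* Put $\Phi_t(y)=\sigma_{L,y_L}\cdots\sigma_{t,y_t}$, with $\Phi_{L+1}$ the identity. Once the layers are chosen, we give each port the entrance permutation $\Phi_{o+1}(z)^{-1}$. A route that leaves its spine in layer $t$ then induces $\Phi_t(y)\Phi_t(z)^{-1}$, because the common part cancels. This equals a prescribed $\tau$ if and only if

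$$\sigma_{t,y_t}\sigma_{t,z_t}^{-1}=\Phi_{t+1}(y)^{-1}\,\tau\,\Phi_{t+1}(z).\tag{3}$$

Choose the layers in the order $t=L,L-1,\dots,1$. At stage $t$ the right sides of (3) are known, and there is at most one equation for each edge of the forest $\mathcal E$. Assign the identity to one letter in each tree formed by these edges, and solve outward. $\square$

Thus a strip can hold $\kappa$ arbitrary permutations per layer, or about $\kappa\log M$ bits per state. Different layers may use different spines, so no single word has to branch often. The back substitution resembles the one used for static hash tables [11].

## V. PREDICTION USING STORED ADVICE

A *cell* is an interval of $b$ time instants. A *cell predictor* makes each decision in a cell from the earlier letters of that cell. The next lemma is a form of the feedforward coding theorem [8], [9] that allows the cells to be placed arbitrarily. It is proved in Appendix A.

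**Lemma 4:** For $R'\ge0$ and $\epsilon>0$, there are positive integers $b,r$ with $r/b\le R'+\epsilon$ and a list of $2^r$ cell predictors with the following property. Almost surely, for all large $n$ and every collection of disjoint cells in $[1,n]$, using the best member of the list in each cell incurs total loss at most $n(D(R')+\epsilon)$.

It remains to tell the machine which member to use in each cell.

**Theorem 2:** Let $X$ be stationary and ergodic, and let $b,r$ be positive integers with $R_0=r/b<\rho$. Fix a list of $2^r$ cell predictors and $0<\epsilon<1/4$. Almost surely, for all large $n$, there are a machine with at most

$$\frac{1+o(1)}{(1-\epsilon)^3}\cdot\frac{R_0\,n}{\kappa\log n}\tag{4}$$

states and disjoint cells covering at least $(1-2\epsilon-o(1))n$ instants, such that on input $X_1^n$ the machine acts in each of these cells as the best member of the list.

The machine alternates between a short passage through a strip, which loads about $\log n$ bits of advice into the register, and a longer period in which it uses the advice. Steps 1–4 below fill almost all slots of the strips, and Step 5 defines the machine. Steps 6 and 7 arrange that the required register maps are permutations.

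*Proof:*

*Step 1: Constants and good instants.* Choose $\delta>0$ such that

$$\Pr\{Q(a)>\delta,\ Q(a')>\delta\}>\delta\qquad\text{for every }\{a,a'\}\in\mathcal E.$$

Choose $0<\eta<\delta^2/4$ with $\rho'=\rho-\eta>R_0$. Call a context $c\in\mathcal A^k$ *$e$-ambiguous* if $P_k(a|c)>\delta$ for both letters $a\in e$. By martingale convergence, we may fix $k$ so that $H_k<\rho+\eta$ and, for every $e\in\mathcal E$, the context is $e$-ambiguous with probability greater than $\delta$.

Put $\lambda=\log n$ and

$$(m,q,T,L,v,w)=\big(\lceil\lambda^{1/7}\rceil,\lceil\lambda^{2/7}\rceil,\dots,\lceil\lambda^{6/7}\rceil\big).$$

Each of these is negligible compared with the next, $w=o(\lambda)$, and $\log\lambda=o(m)$.

Call an instant $u\in[0,n]$ *good* if the following two conditions hold.

- **(G1)** For every $j\ge m$, each of the words $X_{u+1}^{u+j}$ and $X_{u-j+1}^{u}$, if it lies in $X_1^n$, has at most $n2^{-\rho'j}$ other occurrences in $X_1^n$.
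- **(G2)** We have $\prod_{t=u+1}^{u+T}P_k(X_t|X_{t-k}^{t-1})\ge2^{-(\rho+\eta)T}$. For each $e\in\mathcal E$, at least $\delta T$ of the contexts in this product are $e$-ambiguous.

**Lemma 5:** Almost surely, all but $o(n)$ instants are good.

This is proved in Appendix B. Fix a realization for which it holds, and let $n$ be large.

*Step 2: Blocks and batches.* Set

$$K=\lfloor(1-\epsilon)\lambda/r\rfloor,\qquad\Lambda=Kb+2w,\qquad\ell=m+L+\Lambda.$$

After an initial shift smaller than $\ell$, cut the sequence into *blocks* $(u,u+\ell]$. Their number is

$$Z\sim\frac n\ell\sim\frac{R_0n}{(1-\epsilon)\lambda}.\tag{5}$$

A block is good if $u$, $u+m$, $u+m+L$, and $u+\ell-L$ are good. By averaging, some initial shift makes all but $o(Z)$ blocks good.

Group consecutive blocks into *segments* of $J=\lceil\lambda^2\rceil$ blocks, and put $\ell^*=\lceil2\lambda/\rho'\rceil$. Discard the bad blocks, any incomplete segment, and the first $\lceil\ell^*/\ell\rceil=O(1)$ blocks of each segment. This discards $o(Z)$ blocks.

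The *key* of a block is its first $m+L$ letters, and its *address* is its first $m$ letters. Put

$$M=2^{\lfloor\lambda\rfloor-v},\qquad M_0=\lfloor(1-\epsilon)M\rfloor.$$

Divide the remaining blocks into *batches*, each consisting of $M_0$ blocks with the same key. At most $M\alpha^{m+L}=o(Z)$ blocks are left over, and we discard them. There are at most $2^v$ batches.

*Step 3: Finding routes.* A *pool* is a set of batches. An *$e$-comb* in a pool consists of an address $\omega$, a word $z\in\mathcal A^T$, and a set $A\subset\{1,\dots,T\}$ of $q$ depths, subject to the following condition. For each $j\in A$, some batch in the pool has a key beginning with

$$\omega z_1\cdots z_{j-1}y,\qquad\text{where }\{y,z_j\}=e.$$

These $q$ batches are necessarily distinct. Put $G=\lceil\lambda^4\rceil$.

We claim that if a pool contains at least $\epsilon Z$ blocks, then for each $e\in\mathcal E$ more than $\kappa LG$ addresses have an $e$-comb.

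Call an address *rich* if at least $\epsilon Z\alpha^{-m}/2$ blocks of the pool have it. Rich addresses account for at least $\epsilon Z/2$ blocks. By (G1), one address accounts for at most $2n2^{-\rho'm}$ blocks. The number of rich addresses is therefore at least $\epsilon Z2^{\rho'm}/(4n)$, which exceeds $\kappa LG$.

Fix a rich address $\omega$, and let $Y$ be the set of words of length $T$ that follow it in keys of the pool. Applying (G1) at $u+m$ gives

$$|Y|\ge\frac{\epsilon Z\alpha^{-m}}{4n2^{-\rho'T}}=2^{(\rho-\eta-o(1))T}.\tag{6}$$

Call a letter $a$ *available* after $y_1^{j-1}$ if $y_1^{j-1}a$ is a prefix of a word in $Y$. Define a distribution $\tilde P$ on $\mathcal A^T$ by running the transition probabilities $P_k$ after $\omega$, with one modification. At each $e$-ambiguous context, select a letter of $e$, choosing an unavailable one if possible. Halve its probability and renormalize. The renormalization multiplies all probabilities by at least $(1-\delta/2)^{-1}\ge2^{\delta/2}$.

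If a word of $Y$ takes the selected letter at some depth, then both letters of $e$ are available there. A word that does so at $q$ depths therefore yields an $e$-comb. If there is no such word, (G2) gives

$$\tilde P(y)\ge2^{-(\rho+\eta)T+\delta^2T/2-q}\qquad\text{for all }y\in Y.$$

Since $2\eta<\delta^2/2$ and $q=o(T)$, this and (6) would give $\tilde P(Y)>1$. The claim follows.

*Step 4: Filling the strips.* A *station* consists of $G$ strips whose ports are labeled by addresses, all distinct within the station. Start with the pool of all batches. Whenever at least $2\epsilon Z$ blocks remain, build another station. It uses at most $\kappa LGM=o(Z)$ blocks, so Step 3 applies throughout its construction.

Fill its strips one at a time. Suppose that for some $e$, the set $F$ of layers $t$ whose slot $(t,e)$ is free has more than $\epsilon L$ elements. Choose an $e$-comb $(\omega,z,A)$ whose address is not yet used in the station. One exists because the station has at most $\kappa LG$ ports. Counting pairs of a depth and a free layer gives

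$$\sum_{o=0}^{L-T}|(A+o)\cap F|\ge q(\epsilon L-2T).$$

Hence some offset satisfies $|(A+o)\cap F|\ge\epsilon q/2$. Create a port with this offset and address $\omega$. Its spine is $z$, extended arbitrarily to length $L-o$.

For each $j\in A$ with $o+j\in F$, remove the corresponding batch from the pool and assign it to this port. The $L-o$ letters following its address form a route that occupies $(o+j,e)$.

Repeat until no such $e$ remains. The strip then holds at least $(1-\epsilon)\kappa L$ batches and has at most $2\kappa L/(\epsilon q)$ ports.

Call a block *served* if its batch has been assigned. At least $(1-2\epsilon-o(1))Z$ blocks are served. The total number $\Sigma$ of states in strips satisfies

$$\Sigma\le\frac{Z}{(1-\epsilon)\kappa LM_0}\cdot LM=\frac{(1+o(1))Z}{(1-\epsilon)^2\kappa}.\tag{7}$$

The *successor* of a served block is the next served block in its segment, if there is one.

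*Step 5: The machine.* Put $N=Kr+2v$ and $B=M/2^N$, so that $B\ge n^{\epsilon/2}$. The register consists of a *head* in $\mathbb F_2^N$ and a *color* in $\{1,\dots,B\}$. The head has $K$ advice fields of $r$ bits each and a control field of $2v$ bits.

The machine begins a served block $(u,u+\ell]$ at the root node of that block's station, and proceeds as follows.

1) It reads the address in the prefix tree of the station's addresses, leaving the register unchanged. It then enters the corresponding port and passes through the strip, leaving at time $u+m+L-o$.

2) It reads the next $\Lambda$ letters, called the *text* of the block. If the $t$th letter is $a$, it adds a vector $\zeta_{t,a}\in\mathbb F_2^N$ to the head. These vectors are chosen in Step 6. The color is unchanged.

3) After $w+(j-1)b$ letters of the text, for $j=1,\dots,K$, it copies the current $j$th advice field into a buffer. For the next $b$ letters it acts as the cell predictor with that index.

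4) After $w+Kb$ letters of the text, it reads the control field. This specifies either "stop" or a station and a delay smaller than $J\ell$, and $2v$ bits suffice for that. In the second case it finishes the text, waits for the given delay with the register unchanged, and arrives at the root of the given station.

Initially, and after each "stop," the machine is in *search mode*. For each segment with a served block, its *marker* is the word of length $\ell^*$ immediately before the first such block. The marker lies within the segment, and by (G1) it occurs only once in $X_1^n$.

In search mode the machine looks for the markers of the segments retained in Step 6. It remembers the longest suffix of the input read in this mode that is a prefix of one of them, as in [12]. On completing a marker, it moves to the appropriate root with a register value specified for that marker. All unspecified decisions and transitions are arbitrary.

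We count the states outside the strips.

- The prefix tree of a station has at most $2m\kappa LG/(\epsilon q)=o(LG)$ nodes. All these trees contribute $o(\Sigma)$ states.
- Up to the reading of the control field, all texts share $O(\Lambda)$ nodes, including the buffer and the letters of the current cell. These contribute $O(\Lambda M)=o(Z)$ states.
- Finishing the text and waiting require $O(wJ\ell)=o(LG)$ nodes per station. These contribute $o(\Sigma)$ states.
- Search mode has no register and needs at most $1+\ell^*Z/J=o(Z)$ states.

Together with (5) and (7), this proves (4).

*Step 6: Spreading the heads.* For a served block $i$, let $\mu_i\in\mathbb F_2^N$ list the fields that the machine ought to read. These are the best indices for its $K$ cells, followed by the station of its successor and the delay needed to reach it, or by "stop."

Let $y^i$ be its text, and let $t_j\in[w,\Lambda-w]$ be the time at which coordinate $j$ of the head is read. To read $\mu_i$, the machine must begin the text with the head $\xi_i$, and it then ends the text with the head $\xi_i'$, where

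$$\xi_i(j)=\mu_i(j)+\sum_{t\le t_j}\zeta_{t,y^i_t}(j),\qquad\xi_i'(j)=\mu_i(j)+\sum_{t>t_j}\zeta_{t,y^i_t}(j).$$

The value $\xi_i'$ is needed only when $i$ has a successor. Choose the vectors $\zeta_{t,a}$ independently and uniformly. The $\mu_i$ do not depend on them.

Suppose that the texts of $i\ne i'$ have a longest common prefix of length $p$. The coordinates of $\xi_i+\xi_{i'}$ with $t_j>p$ are independent fair bits. There are no other coordinates if $p<w$, and at most $R_0p+2v$ in any case. Hence

$$\Pr\{\xi_i=\xi_{i'}\}\le\begin{cases}2^{-N},&p<w,\\ 2^{-N+R_0p+2v},&p\ge w.\end{cases}\tag{8}$$

For $p\ge w$, the first $p$ letters of the text of $i$ contain the word of length $p-L$ that follows the good instant $u+m+L$. By (G1), at most $n2^{-\rho'(p-L)}$ other texts share these $p$ letters.

Both statements hold for $\xi'$ with suffixes in place of prefixes. In that case the fair coordinates are those with $t_j<\Lambda-p$, and we use the word of length $p-L$ ending at $u+\ell-L$.

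We now use the collision calculation of the leftover hash lemma [13]. Let $I$ be a fixed set of at most $M_0$ served blocks, and let $n_\xi$ count those with $\xi_i=\xi$. By (8),

$$\begin{aligned}E\sum_\xi\big(n_\xi-|I|2^{-N}\big)^2&=\sum_{i,i'\in I}\Pr\{\xi_i=\xi_{i'}\}-|I|^22^{-N}\\&\le|I|+|I|\,n2^{-N+2v+\rho'L}\sum_{p\ge w}2^{-(\rho'-R_0)p}\\&\le|I|B2^{-\beta w}\end{aligned}\tag{9}$$

for a constant $\beta>0$. The last step uses $n2^{-N}\le B2^{v+1}$, $v+L=o(w)$, and $B\ge n^{\epsilon/2}$.

Call a member of $I$ *overloaded* if its head has $n_\xi>B$. Since $|I|2^{-N}\le(1-\epsilon)B$, such a head satisfies

$$\big(n_\xi-|I|2^{-N}\big)^2\ge\epsilon^2Bn_\xi.$$

By (9), the expected number of overloaded members is at most $\epsilon^{-2}|I|2^{-\beta w}$. The same holds for $\xi'$.

Apply this bound to $\xi$ on each batch, and to $\xi'$ on the set of predecessors of the members of each batch. Each served block is counted at most twice. We may therefore fix the vectors $\zeta_{t,a}$ so that at most $2\epsilon^{-2}Z2^{-\beta w}=o(Z/J)$ blocks are overloaded.

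Discard every segment that contains an overloaded block, and retain the others. This loses $o(Z)$ blocks and changes no $\mu_i$ in a retained segment.

*Step 7: Choosing the colors.* Form a bipartite multigraph in which each side has one vertex for every pair (batch, head). A retained served block $i$ is an edge from the left vertex (batch of $i$, $\xi_i$) to the right vertex (batch of its successor, $\xi'_i$). If it has no successor, give it a private right vertex.

By Step 6, all degrees are at most $B$. König's theorem [14] states that the edges of such a bipartite multigraph can be colored with $B$ colors so that edges sharing a vertex have different colors. Let $\chi_i$ be the color of $i$.

Require block $i$ to leave its strip with the register value $(\xi_i,\chi_i)$. Its successor then arrives at its root with $(\xi_i',\chi_i)$. Within each batch, the departure values are distinct, and so are the arrival values.

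Give the first served block of each retained segment an arrival value not otherwise used in its batch, and let its marker load that value. This is possible because a batch has at most $M$ members.

For each batch, the map from arrival values to departure values is now injective. Extend it to a permutation of the register, and realize all these permutations by Lemma 3. By induction along the sequence, the machine finds every retained segment and reads $\mu_i$ in each of its served blocks. Since $Kb\sim\ell$, the cells of these blocks cover at least $(1-2\epsilon-o(1))n$ instants. $\square$

*Proof of the right inequality in (2):* If $\kappa R=0$, use the best Markov predictor of order $k$. It has at most $S_n$ states for large $n$, and its average loss tends to $D_k(0)$. Let $k\to\infty$.

Otherwise $\rho>0$ and $S_n\sim Rn/\log n$. Fix $0<R'<\min\{\kappa R,\rho\}$. For small $\epsilon$, the list of Lemma 4 satisfies the assumptions of Theorem 2, and (4) is eventually smaller than $S_n$. Therefore

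$$\limsup_n\pi_{S_n}(X_1^n)\le D(R')+3\epsilon\qquad\text{almost surely}.$$

Let $\epsilon\to0$ and then $R'\uparrow\min\{\kappa R,\rho\}$, along countable sequences. By Lemma 1, the right side tends to $D(\kappa R)$. $\square$

## VI. FROM PREDICTABILITY TO COMPRESSIBILITY

We return to binary sources and Hamming loss. Let $p=\min\{Q(0),Q(1)\}$ and $\pi=Ep$. By the equivalence of Markov and finite-state predictability in [1], $\pi$ is the predictability of almost every sample. Its compressibility is $\rho$ [2].

**Corollary 2:** For a stationary ergodic binary source with Hamming loss, the limit $D(R)$ in Corollary 1 is given on $[0,\rho]$ by

$$D=E\min\{p,\theta\},\qquad R=\rho-E\,h(\min\{p,\theta\}),\qquad0\le\theta\le\tfrac12.\tag{10}$$

In particular, $D(0)=\pi$, $D(\rho)=0$, and

$$h^{-1}(\rho-R)\le D(R)\le\frac{\rho-R}{2}.\tag{11}$$

*Proof:* Let $p_c=\min_aP_k(a|c)$. By the rate-distortion formula for a Bernoulli variable, $D_k(R)$ is the minimum of $E\,d_c$ subject to $0\le d_c\le p_c$ and $E[h(p_c)-h(d_c)]\le R$. Since $h$ is concave, the minimizers have the form $d_c=\min\{p_c,\theta\}$. Martingale convergence and the uniform convergence in Lemma 1 give (10). Jensen's inequality and $h(u)\ge2u$ on $[0,1/2]$ give (11). $\square$

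At $R=0$, (11) reduces to the two bounds of [1, Section VI]. Thus predictability and compressibility are the two intercepts of a single curve, which describes the best machines of each size. The next corollary gives the consequences at each end.

**Corollary 3:** Let $X$ be a stationary ergodic binary source with $\rho>0$, and use Hamming loss.

a) Let $S_n$ be as in Theorem 1. Consider any sequential predictor, which may know the source and $n$. Its error frequency $\hat\pi$, averaged over its own randomization, satisfies almost surely

$$\liminf_n\,[\hat\pi(X_1^n)-\pi_{S_n}(X_1^n)]\ge\pi-D(R)\ge\pi\min\{1,R/\rho\}.$$

For the incremental parsing predictor of [1], the difference converges almost surely to $\pi-D(R)$. The excess can therefore vanish if and only if $R=0$.

b) Let $S_\epsilon(x_1^n)$ be the least $S$ with $\pi_S(x_1^n)\le\epsilon$, and let $c(x_1^n)$ be the number of Lempel–Ziv phrases. Almost surely,

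$$\lim_{\epsilon\downarrow0}\ \lim_{n\to\infty}\frac{S_\epsilon(X_1^n)}{c(X_1^n)}=1.$$

*Proof:* Given the past, the error probability at time $t$ is at least the corresponding shift of $p$. Azuma's inequality, the Borel–Cantelli lemma, and the ergodic theorem give the known bound $\liminf\hat\pi\ge\pi$; see [15]. By [1, Theorem 4], incremental parsing attains it. Convexity gives $D(R)\le\pi(1-R/\rho)$ on $[0,\rho]$. This proves a).

By (11) and convexity, $D$ is strictly decreasing on $[0,\rho]$. Apply Corollary 1 to $S_n=\lceil Rn/\log n\rceil$ for all positive rational $R$. This shows that

$$\frac{S_\epsilon(X_1^n)\log n}{n}\to D^{-1}(\epsilon),\qquad0<\epsilon<\pi.$$

The right side tends to $\rho$ as $\epsilon\downarrow0$. Since $c(X_1^n)(\log n)/n\to\rho$ almost surely [2], [16], part b) follows. $\square$

Two questions remain open. For nonbinary sources outside Corollary 1, we have only the bounds (2), and we do not know whether the limit always equals $D(\bar\kappa R)$. Also, our construction uses the scarcity of repetitions in a typical sample. It would be interesting to know whether $(1+o(1))c(x_1^n)+o(n/\log n)$ states suffice for a vanishing error frequency on every individual binary sequence.

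## APPENDIX A

*Proof of Lemma 4:* Put $\gamma=\epsilon/5$ and choose $k$ with $D_k(R')\le D(R')+\gamma$. Let $W(\hat x|c,x)$ attain (1), and let $\bar W(\hat x|c)$ be the induced law of the decision given the context.

Draw a predictor for words of length $b_0$ by choosing independent entries $F(t,c)$ with law $\bar W(\cdot|c)$. At time $t>k$ it decides $F(t,x_{t-k}^{t-1})$, and its first $k$ decisions are fixed.

Suppose for the moment that the decisions are drawn through $W$ instead. By the ergodic theorem and Chebyshev's inequality, the average loss tends in probability to $D_k(R')$. Likewise, the average of $\log(W/\bar W)$ tends in probability to a number at most $R'$.

Consider the decision sequences whose loss is at most $b_0(D_k(R')+\gamma)$ and whose log likelihood ratio is at most $b_0(R'+\gamma)$. For a set of source words of probability tending to one, they have $W$-probability at least $1/2$. Their $\bar W$-probability is then at least $\frac12 2^{-b_0(R'+\gamma)}$.

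Draw $2^{r_0}$ predictors independently, with $r_0=\lceil b_0(R'+2\gamma)\rceil$. With probability tending to one, some predictor produces such a decision sequence. For large $b_0$, we may therefore fix a list whose least loss $\psi(t)$ on $(t,t+b_0]$ satisfies

$$E\psi(0)\le b_0(D(R')+3\gamma).$$

Now let $j=\lceil1/\gamma\rceil+1$ and $b=jb_0$. A cell predictor is specified by an offset in $\{0,\dots,b_0-1\}$ and by $j-1$ members of the list, applied to consecutive intervals after the offset. This takes $r=(j-1)r_0+\lceil\log b_0\rceil$ bits, and $r/b\le R'+\epsilon$ for large $b_0$.

Averaging over the offset bounds the least loss in the cell $(u,u+b]$ by

$$b_0+\frac1{b_0}\sum_{t=u}^{u+b-b_0-1}\psi(t).$$

For any disjoint cells in $[1,n]$, the total is thus at most $n/j+b_0^{-1}\sum_{t=0}^{n-1}\psi(t)$. By the ergodic theorem, this is almost surely at most $n(D(R')+4\gamma+o(1))$. $\square$

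## APPENDIX B

*Proof of Lemma 5:* The estimate is of the recurrence type studied in [17]. Let

$$I_t^+=-\log\Pr(X_t\mid X_{t-1},X_{t-2},\dots),\qquad I_t^-=-\log\Pr(X_t\mid X_{t+1},X_{t+2},\dots).$$

Both sequences are stationary and ergodic with mean $\rho$. Put $\rho''=\rho-\eta/2$. Call $u$ *$j_0$-regular* if the following hold for every $j\ge j_0$:

- the sums of $I^+$ and of $I^-$ over each of $(u,u+j]$ and $(u-j,u]$ are at least $\rho''j$;
- (G2) holds with $j$ in place of $T$.

By the ergodic theorem, the probability of this event tends to one as $j_0\to\infty$. Apply the ergodic theorem to its indicator for each fixed $j_0$. It follows that almost surely, whenever $j_0\to\infty$ with $n$, all but $o(n)$ instants in $[0,n]$ are $j_0$-regular.

For an interval $U$ of length $j$ and a shift $s\ne0$, we have

$$\Pr\Big\{X_U=X_{U+s},\ \sum_{t\in U}I_t^+\ge\rho''j,\ \sum_{t\in U}I_t^-\ge\rho''j\Big\}\le2^{-\rho''j}.\tag{12}$$

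Indeed, if $s<0$, the equality determines $X_U$ recursively from the letters to the left of $U$, even when the two intervals overlap. The condition on $I^+$ says that this one word has conditional probability at most $2^{-\rho''j}$ given those letters. If $s>0$, use the letters to the right and $I^-$.

Consider $2^{a-1}<n\le2^a$, and let $m_a$ be the value of $m$ at length $2^{a-1}$. Call $u\in[0,2^a]$ *exceptional* if it is $m_a$-regular but, for some $j\ge m_a$, one of its two adjacent words of length $j$ recurs at more than $2^{a-1-\rho'j}$ shifts $0<|s|\le2^a$. By (12) and Markov's inequality, this has probability at most

$$8\sum_{j\ge m_a}2^{-\eta j/2}.$$

Since $m_a\sim a^{1/7}$, these bounds are summable in $a$. The fraction of exceptional instants therefore tends to zero almost surely. Every instant in $[0,n]$ that is $m_a$-regular and not exceptional satisfies (G1) and (G2). $\square$
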